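# How Many Abstract States Does a Markovian State Abstraction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction turns a Markov decision process (MDP) into a partially observable MDP (POMDP) whose observations are the abstract states. A planner in this POMDP can use its history to tell apart states that the abstraction has merged. We determine how many abstract states such a planner needs. For MDPs with at most $B$ outcomes per action and effective horizon $H=1/(1-\gamma)\to\infty$, the number that is necessary and sufficient for normalized loss $\varepsilon$ is asymptotic to

$$\frac{1-\varepsilon}{\varepsilon}\cdot\frac{(B-1)\ln B}{2}\cdot\frac{H}{\ln H}$$

in the worst case. This bound involves neither the number of states nor the number of actions. The weighting function approach, in contrast, needs a number of abstract states exponential in $H$. We also find the exact loss exponent for abstractions chosen before the reward is known, and show that $O(B^2(1/\varepsilon+\ln H))$ abstract states suffice when actions do not affect transitions.

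## 1. Introduction

Markov decision processes (MDPs) are the standard model of planning under uncertainty, and *state abstraction* is a standard way of making them smaller. An abstraction partitions the ground states into classes, called abstract states. The process on these classes is generally not Markovian. The *weighting function* approach treats it as Markovian anyway, by fixing a distribution inside each class, and so produces a policy that sees only the current class. Bai, Srivastava, and Russell (2017) instead treat the classes as the observations of a partially observable MDP (POMDP). They argue that this is the better model, and they bound its loss for a given abstraction in terms of an aggregation error.

In this paper, we ask what this formulation saves: *how few abstract states can an MDP be reduced to, if the planner may use the abstract history?* The aggregation error does not answer this question, because it is small only when merged states share a nearly optimal action. A planner with a history needs no such agreement. In a deterministic MDP with a known initial state, for example, one abstract state is lossless. The relevant parameter turns out to be the stochastic branching factor $B$.

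A first answer comes from hashing. Assign one of $k$ labels to each state at random. An agent that knows its previous state misidentifies the next one with probability at most $(B-1)/(2k)$, so $k=O(BH/\varepsilon)$ suffices over a horizon $H$. One might expect this to be optimal, since there are MDPs in which every labeling has roughly this error rate at some step.

It is not optimal. An error can be forced only where about $k$ paths merge into each state, and it takes about $\log_B k$ steps to create that many paths. We construct an abstraction under which a trajectory meets, on average, at most one ambiguous step in each such period. We also show that some MDP forces the full error rate once per period. The two bounds agree in their leading constant.

The contributions of this paper are: 1) we determine the asymptotic worst-case loss of the best abstraction with $k$ states, and obtain an exponential separation from weighting functions; 2) we determine the loss exponent when one abstraction must serve every reward function; and 3) we show that the dependence on the horizon is at most logarithmic for uncontrolled dynamics.

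Section 2 gives background, and Section 3 discusses related work. Section 4 constructs the abstraction. Section 5 states and proves the results, and Section 6 concludes.

## 2. Background

In this section, we define the loss of an abstraction and collect some standard facts about graph coloring.

### 2.1 MDPs and State Abstraction

We consider finite MDPs $M=\langle S,A,T,R,\gamma\rangle$ with rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and a known initial state $s_0$. We write $H=1/(1-\gamma)$, and let $V^*$ be the optimal value function. The MDP has *branching* at most $B$ if every distribution $T(\cdot\mid s,a)$ is supported on at most $B$ states. We assume $B\ge2$.

**Definition 1** (Abstraction and Loss). *A $k$-abstraction is a map $\varphi:S\to\{1,\dots,k\}$. We call $\varphi(s)$ the color of $s$. In POMDP$(M,\varphi)$, the agent knows the initial state and afterwards observes only colors. Let $V_\varphi(s)$ be its optimal value from $s$. The loss of $\varphi$ is*

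$$\operatorname{loss}(M,\varphi)=(1-\gamma)\bigl(V^*(s_0)-V_\varphi(s_0)\bigr).$$

Randomized policies do not increase $V_\varphi$, so we use them freely.

**Definition 2** (Worst-Case Loss). *Let $L_B(k,\gamma)=\sup_M\min_\varphi\operatorname{loss}(M,\varphi)$, where $M$ ranges over MDPs with branching at most $B$ and $\varphi$ ranges over $k$-abstractions.*

The initial state must be fixed before $\varphi$ is chosen. Otherwise, take $k+1$ states that require different actions, and give every pair of them a predecessor that enters each with probability $1/2$. Under any $\varphi$, one of these predecessors leads to an immediate mistake with probability $1/2$.

### 2.2 Graph Coloring

A graph is *$\delta$-degenerate* if its vertices can be ordered so that each has at most $\delta$ earlier neighbors. Given $r>\delta$ colors, *random greedy coloring* follows this order and gives each vertex a uniform color among those not used by its earlier neighbors. The *rank* of a set of vertex pairs is the number of edges in a spanning forest of the graph they form.

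**Lemma 1.**

*(a) A graph with $m$ edges is $\sqrt{2m}$-degenerate. A graph that can be oriented with out-degrees at most $d$ is $2d$-degenerate.*

*(b) Under random greedy coloring, all pairs in a given set of rank $\rho$ are monochromatic with probability at most $(r-\delta)^{-\rho}$.*

*(c) Independent uniform colors from a palette of size $r>\delta$ properly color a $\delta$-degenerate graph with $m$ edges with probability at least $e^{-m/(r-\delta)}$.*

*Proof.* For (a), every subgraph has a vertex whose degree is at most the stated number. Remove such vertices repeatedly and reverse the order. For (b), every vertex of a component except the earliest must copy a given color, and it has at least $r-\delta$ choices. For (c), let $d_v$ count the earlier neighbors of $v$. The probability is at least $\prod_v(1-d_v/r)$, and $1-d_v/r\ge e^{-d_v/(r-\delta)}$. □

## 3. Related Work

Li, Walsh, and Littman (2006) classified exact abstractions. Grouping states by their optimal action represents an optimal policy with $|A|$ abstract states. Hostetler, Fern, and Dietterich (2014), Abel, Hershkowitz, and Littman (2016), and Bai et al. (2017) bounded the loss of a given approximate abstraction. Hutter (2016) and Majeed and Hutter (2021) obtained size bounds that do not depend on the number of ground states. Their abstractions must support a surrogate MDP, and their bounds grow with $|A|$. Konsta, Lluch Lafuente, and Matheja (2024) studied the decidability and complexity of choosing a limited number of observations for an MDP. We study the extremal version of their problem.

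The closest ideas come from information theory. Witsenhausen (1976) showed that zero-error coding with side information is graph coloring. Geiger and Hofer-Temmel (2016) applied this to lossless lumpings of Markov chains, and Jungers and Blondel (2011) studied localization on colored graphs. Zero error can require unboundedly many colors even for $B=2$, as the example in Section 2.1 shows. Allowing errors, random binning (Cover, 1975) gives the bound $O(BH/\varepsilon)$. This is the best bound independent of $|S|$ and $|A|$ that we know how to derive from earlier work, and we know of no corresponding lower bound. We improve it by a factor of order $\ln H$ and prove the improvement optimal.

Our state weights resemble the approximate eigenvectors of Adler, Coppersmith, and Hassner (1983), and the Perron weights used for majority colorings by Girão, Kittipassorn, and Popielarz (2017). Section 5.4 uses the idea behind centered colorings, that a connected set should contain a color appearing exactly once (Dębski, Felsner, Micek, & Schröder, 2021). Tree codes track a process indefinitely (Sahai & Mitter, 2006), but their encoders depend on time or history. An abstraction must give a state the same color at every visit.

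## 4. The Main Approach

In this section, we describe a policy for POMDP$(M,\varphi)$ and an abstraction designed for it.

### 4.1 The Tracking Policy

Fix a deterministic stationary optimal policy $\pi^*$. Call $u$ a *child* of $s$, written $s\to u$, if $T(u\mid s,\pi^*(s))>0$.

The *tracking policy* keeps an estimate $\hat s$, initially $s_0$, and plays $\pi^*(\hat s)$. After observing a color, it puts the children of $\hat s$ in a fresh uniformly random order and takes the first child of that color as its new estimate. If there is none, it continues arbitrarily.

Couple this policy with a trajectory $s_0,s_1,\dots$ of $\pi^*$, and let $\tau$ be the first time at which the estimate is wrong. The rewards agree before time $\tau$, so

$$\operatorname{loss}(M,\varphi)\le E[\gamma^\tau].\tag{1}$$

The trajectory of $\pi^*$ is independent of the colors and of the random orders.

### 4.2 Weights and Risky Steps

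We restrict attention to states reachable from $s_0$ under $\pi^*$. All other states are colored arbitrarily. Let $k$ be large in terms of $B$, and put

$$\eta=1/\ln k,\qquad \lambda=(1+\eta)B,\qquad D=\eta^3k,\qquad W=1+1/\eta.$$

Let $w(u)$ be the sum of $\lambda^{-t}$ over all walks $s_0\to\cdots\to u$, where $t\ge0$ is the length of the walk. At most $B^t$ walks of length $t$ start at $s_0$. Hence

$$w(s_0)\ge1,\qquad \sum_u w(u)\le W,\qquad \lambda w(u)\ge\sum_{s:\,s\to u}w(s).\tag{2}$$

**Definition 3** (Risky Step). *An edge $s\to u$ is major if $w(s)\ge\lambda w(u)/D$. A state $u$ is large if $w(u)\ge W/D$. A step $s\to u$ is risky if the edge is not major and $u$ is not large.*

By Equation 2, each state has at most $D$ incoming major edges, and at most $D$ states are large.

The *conflict graph* has an arc from $u$ to $v\ne u$ in two cases: when $v$ is large, and when some $s$ has both $u$ and $v$ as children with $s\to u$ major. Its out-degrees are at most $D+D(B-1)=BD$. Under a proper coloring of this graph, the endpoint of a non-risky step $s\to u$ differs in color from every other child of $s$. The first tracking error can therefore occur only at a risky step.

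### 4.3 The Main Algorithm

We need a proper coloring of the conflict graph that otherwise behaves almost like an independent one.

**Algorithm 1: Constructing the abstraction**

1. Set aside $r=\lceil\eta k\rceil$ reserve colors.
2. Give each state an independent uniform color $\chi(u)$ from the other $k-r$ colors.
3. Independently, draw a random greedy coloring $\psi$ of the conflict graph with the reserve colors.
4. Call $u$ *demoted* if some arc from $u$ to $v$ has $\chi(u)=\chi(v)$.
5. Return $\varphi(u)=\psi(u)$ if $u$ is demoted, and $\varphi(u)=\chi(u)$ otherwise.

Step 3 is possible because the graph is $2BD$-degenerate and $r\ge4BD$ for large $k$. The resulting coloring is proper. If distinct states $u,v$ have $\varphi(u)=\varphi(v)$, then either $\chi(u)=\chi(v)$, or $u$ is demoted and $\psi(u)=\psi(v)$. By Lemma 1(b), the second event has probability at most

$$\frac{BD}{k-r}\cdot\frac1{r-2BD}=O(\eta^2/k).\tag{3}$$

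## 5. Theoretical Results

In this section, we prove matching bounds on $L_B$ and then vary the assumptions. In Section 5.1, asymptotic notation refers to $k\to\infty$ with $B$ fixed. In Theorem 1 and its proof, it is uniform in $M$ and $\gamma$.

### 5.1 The Optimal Loss with $k$ Abstract States

**Theorem 1.** *Fix $B\ge2$, and define*

$$c=\frac{B-1}{2k},\qquad F(x)=\frac{c\,\gamma^{2x}}{1-(1-c)\gamma^x}.$$

*There is a sequence $\theta_k\to0$ such that, for all large $k$ and all $\gamma\in(0,1)$,*

$$(1-\theta_k)\,F\bigl((1+\theta_k)\log_Bk\bigr)\le L_B(k,\gamma)\le(1+\theta_k)\,F\bigl((1-\theta_k)\log_Bk\bigr).$$

*Proof.* Let $G$ be geometric, with $\Pr(G\le j)=1-(1-c)^j$. Then $F(x)=E[\gamma^{(G+1)x}]$, which decreases in $x$. For any $J$ with values in $\{0,1,\dots,\infty\}$,

$$E[\gamma^{(J+1)x}]=(1-\gamma^x)\sum_{j\ge0}\gamma^{(j+1)x}\Pr(J\le j).\tag{4}$$

Both bounds will follow by comparing a distribution function with that of $G$.

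*Upper bound: risky steps are rare.* Consider any walk from $s_0$. By Equation 2, every step multiplies $w$ by at least $1/\lambda$. A risky step multiplies it by more than $D/\lambda$ and ends at a state that is not large. If the $j$-th risky step ends at time $t$, then

$$D^j\lambda^{-t}<w(s_t)<W/D.$$

Since $W\ge1$, it follows that

$$t\ge(j+1)x_-,\qquad x_-=\frac{\ln(D/W)}{\ln\lambda}=(1-o(1))\log_Bk.\tag{5}$$

*Upper bound: risky steps rarely fail.* Draw $\varphi$ by Algorithm 1 and condition on the trajectory of $\pi^*$. Let $J$ be the index, among the risky steps, of the first tracking error. We claim that for all $j$,

$$\Pr(J\le j)\le(1+o(1))\Pr(G\le j).\tag{6}$$

For $j>k\ln k$, this holds because $\Pr(G\le j)\ge1-k^{-1/2}$.

Let $j\le k\ln k$. For each of the first $j$ risky steps $s\to u$, join $u$ to every child of $s$ that precedes it in that step's random order. Call the resulting graph $\Gamma$. The event $J\le j$ requires an edge of $\Gamma$ that is monochromatic under $\varphi$.

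The graph $\Gamma$ is independent of the colors. It has at most $j(B-1)$ edges, and at most $j(B-1)/2$ in expectation. It is thus $\delta$-degenerate for $\delta=\sqrt{2Bk\ln k}$. Put $k'=k-r-\delta=(1-o(1))k$. Lemma 1(c), Jensen's inequality and Equation 3 give

$$\Pr(J\le j)\le1-\exp\Bigl(-\frac{j(B-1)}{2k'}\Bigr)+O(\eta^2cj).$$

By concavity, the first two terms together are at most $(k/k')(1-e^{-cj})$. For the last term, use $cj\le(1+cj)(1-e^{-cj})$ and $cj\le B/\eta$. These show that it is $O(\eta)(1-e^{-cj})$. Since $1-e^{-cj}\le\Pr(G\le j)$, Equation 6 follows.

Equation 5 gives $\tau\ge(J+1)x_-$. By Equations 1, 4 and 6, the expected loss of $\varphi$ is at most $(1+o(1))F(x_-)$. Some realization of $\varphi$ does at least as well.

*Lower bound: a set system that resists every coloring.* Keep $\eta=1/\ln k$, and let

$$d_0=\lceil\log_B(k\ln k)\rceil,\qquad d=\lceil\log_B(k\ln^5k)\rceil,\qquad N=B^{d_0},\qquad Q=B^d.$$

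Take $N$ points, called *hubs*. Give each hub $Q$ *blocks*, all drawn independently and uniformly from the $B$-element sets of hubs. Under a coloring $\varphi$ of the hubs, the *defect* of a block $U$ is $1-|\varphi(U)|/B$.

Fix $\varphi$, and let $p_i$ be the fraction of hubs with color $i$. The expected number of colors among $B$ independent uniform hubs is

$$\sum_i\bigl(1-(1-p_i)^B\bigr)\le k\bigl(1-(1-1/k)^B\bigr)\le B-\frac1k\binom B2+\frac1{k^2}\binom B3.$$

A uniform block is obtained from this sample by replacing repetitions with uniformly chosen new hubs. The expected number of replacements is at most $\binom B2/N$. For large $k$, the expected defect is therefore at least

$$c\Bigl(1-\frac{B-2}{3k}-\frac kN\Bigr)\ge\mu:=(1-2\eta)c.$$

Call a hub *safe* for $\varphi$ if the average defect of its blocks is below $c'=(1-3\eta)c$. By the Chernoff bound, each hub is safe with probability at most $e^{-\eta^2\mu Q/2}$, independently of the others. The probability that some coloring has more than $\eta N$ safe hubs is at most

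$$k^N2^Ne^{-\eta^3\mu QN/2}\le\bigl(2k\,e^{-(\ln k)^2/8}\bigr)^N=o(1).$$

For hubs $u,v$, the number of blocks of $u$ that contain $v$ is binomial with mean $QB/N\ge\ln^4k$. It exceeds twice its mean with probability at most $e^{-(\ln k)^4/3}$. After a union bound over the $N^2$ pairs, we can fix blocks with two properties:

- (i) Every $k$-coloring has at most $\eta N$ safe hubs.
- (ii) For all $u,v$, a uniform member of a uniform block of $u$ equals $v$ with probability at most $2/N$.

*Lower bound: the MDP.* From $s_0$, the process descends a uniform $B$-ary tree of depth $d_0$ whose leaves are the hubs. Each hub is the root of its own uniform $B$-ary tree of depth $d$, whose leaves correspond to its blocks. From such a leaf, the process moves to a uniform member of the block.

There is one action for each hub, and actions matter only at hubs. At hub $u$, any action other than $u$ pays 0 and leads to an absorbing sink that pays 0. All other rewards are 1. The branching is $B$, and $V^*(s_0)=H$.

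Fix any $k$-abstraction and any policy. Number the hub visits $0,1,\dots$. Visit $j$ occurs at time $d_0+j(d+1)\le(j+1)x_+$, where $x_+=d+1=(1+o(1))\log_Bk$. Let $J$ be the first visit with a wrong action. The policy's normalized loss is at least $E[\gamma^{(J+1)x_+}]$.

Put $q_j=\Pr(J>j)$. By (i) and (ii), the probability that visit $j$ takes place at a safe hub is at most $2\eta$. Even an agent that is told the current block $U$ names the next hub with probability at most $|\varphi(U)|/B$. After a correct action at an unsafe hub, the next visit therefore fails with probability at least $c'$. Hence

$$q_{j+1}\le q_j-c'(q_j-2\eta).$$

Induction gives $q_j\le2\eta+(1-2\eta)(1-c')^j$. By concavity in $c'$,

$$\Pr(J\le j)\ge(1-2\eta)\bigl(1-(1-c')^j\bigr)\ge(1-2\eta)(1-3\eta)\Pr(G\le j).$$

By Equation 4, the loss is at least $(1-o(1))F(x_+)$. □

**Corollary 1.** *Fix $B\ge2$.*

*(a) For fixed $\varepsilon\in(0,1)$ and $\gamma\to1$, the least $k$ with $L_B(k,\gamma)\le\varepsilon$ is*

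$$(1+o(1))\,\frac{1-\varepsilon}{\varepsilon}\cdot\frac{(B-1)\ln B}{2}\cdot\frac H{\ln H}.$$

*(b) For fixed $\gamma$ and $k\to\infty$, $L_B(k,\gamma)=k^{-1-2\log_B(1/\gamma)+o(1)}$.*

*Proof.* For (a), let $k\sim\kappa H/\ln H$ and $x\sim\log_Bk$. Then $\gamma^x\to1$ and $1-\gamma^x\sim\ln H/(H\ln B)$, so

$$F(x)\to\frac{(B-1)\ln B}{2\kappa+(B-1)\ln B}.$$

Set this limit equal to $\varepsilon$ and use that $L_B$ is nonincreasing in $k$. For (b), $F(x)\sim c\gamma^{2x}$. □

### 5.2 Weighting Functions and Polling Control

Every weighting function yields a policy that depends only on the current abstract state. Define $L_B^{\rm mem}$ like $L_B$, but allow only policies that depend on the current color and the time. They may randomize independently at each step.

Bai et al. (2017) also let the agent restart its search from the true ground state at every step. Define $L_B^{\rm poll}$ using the loss of this *polling* agent. At each state $s$, it plays an optimal first action of POMDP$(M,\varphi)$ started at $s$.

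**Theorem 2.** *For all $k$ and $\gamma$,*

$$\tfrac12\gamma^{\lceil\log_B2k\rceil}\le L_B^{\rm mem}(k,\gamma)\le\gamma^{\lfloor\log_Bk\rfloor},\qquad \gamma L_B(k,\gamma)\le L_B^{\rm poll}(k,\gamma)\le L_B(k,\gamma).$$

*Proof.* Fewer than $k$ states are reachable under $\pi^*$ before time $\lfloor\log_Bk\rfloor$. Giving each its own color proves the first upper bound.

For the first lower bound, take a uniform $B$-ary tree of depth $t=\lceil\log_B2k\rceil$. Each leaf has its own action, which keeps the process there. Any other action at a leaf pays 0 and leads to a sink that pays 0. All other rewards are 1. At time $t$, a policy of the allowed kind is correct with probability at most $k/B^t\le1/2$.

Now let $a$ be the polling action at $s$. Revealing the next state cannot lower the value, so

$$V_\varphi(s)\le R(s,a)+\gamma\sum_uT(u\mid s,a)V_\varphi(u).$$

Iterating shows that the polling agent earns at least $V_\varphi$. This is the usual argument for open-loop feedback control (Bertsekas, 1995).

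Conversely, suppose $\ell=\min_\varphi\operatorname{loss}(M,\varphi)>0$, and let $0<\xi<\ell$. Add a new initial state with reward 0 and two choices. One leads to $s_0$. The other leads to an absorbing state with reward $(1-\gamma)V^*(s_0)-\ell+\xi$, which lies in $[0,1]$. Under every abstraction, the polling agent strictly prefers the second choice and loses $\gamma(\ell-\xi)$. Let $\xi\to0$ and take the supremum over $M$. □

For fixed $\varepsilon<1/2$, weighting functions thus need $B^{\Omega(H)}$ abstract states, whereas the POMDP formulation needs $\Theta(H/\ln H)$. Corollary 1 holds unchanged for the polling agent.

### 5.3 Abstractions Chosen before the Reward

An abstraction such as a partition into rooms is often meant to serve many tasks. In this subsection, $A$ also denotes the number of actions. Define

$$L^{\rm free}_{A,B}(k,\gamma)=\sup_{S,T,s_0}\ \min_\varphi\ \sup_R\ \operatorname{loss}(M,\varphi),$$

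where the dynamics have $A$ actions and branching at most $B$.

**Theorem 3.** *Fix $A,B\ge2$ and $\gamma\in[1/A,1)$. As $k\to\infty$,*

$$L^{\rm free}_{A,B}(k,\gamma)=k^{-\alpha+o(1)},\qquad\alpha=\ln\frac1\gamma\left(\frac1{\ln(AB)}+\frac1{\ln A}\right).$$

*Proof. Upper bound.* Let $t_2=\lfloor\log_Ak\rfloor$, and let $t_1$ be the largest integer with $2(AB)^{t_1}\le k/(4B^2t_2)$. Let $Y$ be the set of states reachable within $t_1$ steps under any actions. Then $|Y|t_2\le k/(4B^2)$.

For $y\in Y$ and $1\le i\le t_2$, start at $y$ and play uniformly random actions. For a pair $f$ of distinct states, let $\omega_{y,i}(f)$ be the probability that both are possible outcomes of the $i$-th transition. Then $\sum_f\omega_{y,i}(f)\le B^2/2$.

Call $f$ *heavy* if $\omega_{y,i}(f)\ge1/k$ for some $(y,i)$. There are at most $k^2/8$ heavy pairs, so they form a $(k/2)$-degenerate graph. Let $\varphi$ be a random greedy $k$-coloring of this graph. Let $Z_{y,i}$ be the total $\omega_{y,i}$-weight of the monochromatic pairs, none of which is heavy.

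Put $q=\lceil\ln k\rceil$. By Lemma 1(b),

$$E[Z_{y,i}^q]\le\sum_{f_1,\dots,f_q\text{ not heavy}}(2/k)^{\operatorname{rank}\{f_1,\dots,f_q\}}\prod_{l=1}^q\omega_{y,i}(f_l).$$

Fix $f_1,\dots,f_{l-1}$ and sum over $f_l$. The pairs that raise the rank contribute a factor of at most $(2/k)(B^2/2)$. Any other pair has both members among the earlier endpoints. There are at most $2q^2$ such pairs, each of weight below $1/k$. Thus

$$E[Z_{y,i}^q]\le\bigl((B^2+2q^2)/k\bigr)^q.$$

There are fewer than $k$ indices $(y,i)$. By Markov's inequality and a union bound, some $\varphi$ satisfies $Z_{y,i}\le z:=e(B^2+2q^2)/k$ for all of them.

Now choose any reward and use its tracking policy. A first error requires a transition with two outcomes of the same color. This cannot happen in the first $t_1$ transitions, since their outcome pairs have weight at least $1/A$ and are heavy. Given $s_{t_1}=y$, it happens at transition $t_1+i$ with probability at most $A^iZ_{y,i}$. Using $A\gamma\ge1$ and Equation 1,

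$$\operatorname{loss}(M,\varphi)\le\gamma^{t_1}\Bigl(z\sum_{i=1}^{t_2}(A\gamma)^i+\gamma^{t_2}\Bigr)\le\gamma^{t_1+t_2}(t_2kz+1)=k^{-\alpha+o(1)}.$$

*Lower bound.* Now let $t_1=\lceil\log_{AB}2k\rceil$, $N=(AB)^{t_1}$ and $t_2=\lceil\log_AN\rceil$. Take $N$ hubs.

The process first descends a tree of depth $t_1$ in which every action has $B$ equally likely outcomes of its own. Its leaves are labeled bijectively by the hubs. From the leaf labeled $u$, a deterministic tree of depth $t_2$ lets the agent reach a state $(u,v)$ for any hub $v\ne u$. From there it moves to hub $u$ or hub $v$ with equal probability, and then to a sink.

Given $\varphi$, match hubs of equal color in disjoint pairs, leaving at most $k\le N/2$ unmatched. Pay 1 at $(u,v)$ when $u$ and $v$ are matched to each other. In each matched pair, pay 1 for the first action at one hub and for the second action at the other. All remaining rewards are 0.

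Measure values in units of $\gamma^{t_1+t_2}$. A leaf with an unmatched label is worth $\gamma/2$ in the ground MDP, and no more under $\varphi$. A leaf with a matched label is worth $1+\gamma$ in the ground MDP. Under $\varphi$, it is worth at most $1+\gamma/2$, even if all states before the hubs are revealed.

Let $p$ be the largest probability with which a ground policy reaches a matched label. Uniform actions show that $p\ge1/2$. Therefore

$$V^*(s_0)-V_\varphi(s_0)\ge\gamma^{t_1+t_2}\,p\,\gamma/2=\Omega(k^{-\alpha}).\qquad\square$$

For fixed $\gamma$, a reward-free abstraction therefore needs $\varepsilon^{-1/\alpha+o(1)}$ states, and the exponent $1/\alpha$ grows linearly with $H$. When the reward is known, Corollary 1(b) gives an exponent below 1.

### 5.4 Uncontrolled Dynamics

The lower bound in Theorem 1 uses mistakes that cannot be undone. When actions do not affect transitions, the agent can recover its position from later colors, although the trajectory may revisit the same states many times.

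**Theorem 4.** *Suppose that $M$ has branching at most $B$ and that $T(\cdot\mid s,a)$ does not depend on $a$. Put $K=k/(11B^2)$. Independent uniform colors give*

$$E[\operatorname{loss}(M,\varphi)]\le32/K+8H\,2^{-K/4}.$$

*In particular, $O(B^2(1/\varepsilon+\ln H))$ abstract states suffice for loss $\varepsilon$.*

*Proof.* We may assume $K\ge32$. Say that a set $C$ *grows from* $z$ if every member is reached from $z$ by a nonempty walk whose states after $z$ lie in $C$. Call $C$ *ambiguous* if no color occurs exactly once in it.

At most $\binom{Bm}{m}\le(eB)^m$ sets of size $m$ grow from a given $z$. Indeed, breadth-first search examines at most $Bm$ child positions before finding all members, and the $m$ positions that discover a member determine the set.

An ambiguous set of size $m$ uses at most $h=\lfloor m/2\rfloor$ colors. For $2\le m\le K/4$, a given set is thus ambiguous with probability at most $\binom kh(h/k)^m\le(em/2k)^{m/2}$. Since $e^3/2<11$, the probability that some ambiguous set of size $m$ grows from $z$ is at most

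$$\beta_m:=(m/K)^{m/2}\le(4m/K)2^{-m}\le2^{-m}.\tag{7}$$

At time $t$, let the agent choose any walk $s'_0,\dots,s'_t$ from $s_0$ that has the observed colors, and maximize the immediate reward at $s'_t$. This is optimal whenever $s'_t=s_t$. Condition on the true walk, which is independent of $\varphi$.

Suppose $s'_t\ne s_t$, and let $\sigma$ be the last time at which the walks agree. For $\sigma<i\le t$, the set

$$C_i=\{s_l,s'_l:\sigma<l\le i\}$$

grows from $s_\sigma$. It is ambiguous, because $s_l$ and $s'_l$ are distinct and have the same color. Put $n=\lfloor K/4\rfloor-1$. There are two cases.

- Suppose $|C_t|=m<n$. Order the distinct states among $s_0,\dots,s_{t-1}$ by their last visit, most recent first. All states preceding $s_\sigma$ lie in $C_t$. Hence $s_\sigma$ is among the first $m+1$ states of this fixed list.
- Suppose $|C_t|\ge n$. The sets start at size two and gain at most two members per step. Hence an ambiguous set of size $n$ or $n+1$ grows from one of $s_0,\dots,s_{t-1}$.

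By Equation 7 and the identity $\sum_{m\ge1}m(m+1)2^{-m}=8$,

$$\Pr(s'_t\ne s_t)\le\sum_{m=2}^{n-1}(m+1)\beta_m+t(\beta_n+\beta_{n+1})\le32/K+8t\,2^{-K/4}.$$

Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. □

## 6. Conclusion

We determined how many abstract states an MDP needs in the worst case when its abstraction is treated as a POMDP. For fixed branching and accuracy, the answer is an explicit constant times $H/\ln H$, whereas weighting functions need exponentially many. If the abstraction must serve every reward function, the exponent of $1/\varepsilon$ grows linearly with the horizon.

These results concern the size of the representation. Algorithm 1 uses an optimal policy, and it separates most outcomes of each optimal action, so it does not by itself make tree search faster. Two questions remain open. We do not know whether a designed coloring can remove the term $\ln H$ from Theorem 4. We also do not know whether a similar bound holds for controlled MDPs in which each wrong action has bounded cost.

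## References

Abel, D., Hershkowitz, D. E., & Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. In *International Conference on Machine Learning*.

Adler, R., Coppersmith, D., & Hassner, M. (1983). Algorithms for sliding block codes. *IEEE Transactions on Information Theory*, *29*(1).

Bai, A., Srivastava, S., & Russell, S. (2017). Markovian state and action abstractions for Markov decision processes via hierarchical Monte Carlo tree search. Manuscript. Earlier version in *IJCAI 2016*.

Bertsekas, D. P. (1995). *Dynamic Programming and Optimal Control*, Vol. 1. Athena Scientific.

Cover, T. M. (1975). A proof of the data compression theorem of Slepian and Wolf for ergodic sources. *IEEE Transactions on Information Theory*, *21*(2).

Dębski, M., Felsner, S., Micek, P., & Schröder, F. (2021). Improved bounds for centered colorings. *Advances in Combinatorics*.

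Geiger, B. C., & Hofer-Temmel, C. (2016). Graph-based lossless Markov lumpings. In *IEEE International Symposium on Information Theory*.

Girão, A., Kittipassorn, T., & Popielarz, K. (2017). Generalized majority colourings of digraphs. *Combinatorics, Probability and Computing*, *26*(6).

Hostetler, J., Fern, A., & Dietterich, T. (2014). State aggregation in Monte Carlo tree search. In *AAAI Conference on Artificial Intelligence*.

Hutter, M. (2016). Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, *650*.

Jungers, R. M., & Blondel, V. D. (2011). Observable graphs. *Discrete Applied Mathematics*, *159*(10).

Konsta, A.-M., Lluch Lafuente, A., & Matheja, C. (2024). What should be observed for optimal reward in POMDPs? In *Computer Aided Verification*. arXiv:2405.10768.

Li, L., Walsh, T. J., & Littman, M. L. (2006). Towards a unified theory of state abstraction for MDPs. In *International Symposium on Artificial Intelligence and Mathematics*.

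Majeed, S. J., & Hutter, M. (2021). Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386.

Sahai, A., & Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. *IEEE Transactions on Information Theory*, *52*(8).

Witsenhausen, H. S. (1976). The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory*, *22*(5).
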